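# Blaschke Conditions in Several Variables for the Centers of Analytic Translation-Invariant Mercer Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which sets of centers in $\mathbb R^n$, $n\ge2$, generate the reproducing kernel Hilbert space (RKHS) of an inverse multiquadric, or of another kernel with a similar spectral density. For centers with local spacing $h(|x|)$ we obtain two necessary and sufficient integral tests. One decides whether every set with this spacing generates the space, and the other whether a random set does. They have exponents $2$ and $2n/(n+1)$ in place of the exponent $1$ of Blaschke's condition, and both contain a logarithmic factor. The same tests govern real uniqueness sets for bounded holomorphic functions in the tube over a ball, and the completeness of translates of the Poisson kernel in $L^q(\mathbb R^n)$.

**Keywords** Reproducing kernel Hilbert space · Inverse multiquadric · Uniqueness set · Blaschke condition · Tube domain · Poisson process

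**Mathematics Subject Classification** 46E22 · 32A60 · 41A30 · 60G55

## 1 Introduction

A kernel method builds its output from the functions $K_x=K(x,\cdot)$ centered at the data sites, so what it can learn depends on where these sites lie. Let $K$ be a Mercer kernel on $X\subset\mathbb R^n$ with RKHS $\mathcal H_K$. For $\overline x\subset X$ put
$$\mathcal H_{K,\overline x}=\overline{\operatorname{span}}\{K_x:x\in\overline x\}.$$
We say that $\overline x$ *generates* $\mathcal H_K$ if $\mathcal H_{K,\overline x}=\mathcal H_K$, that is, if no nonzero $f\in\mathcal H_K$ vanishes on $\overline x$. For a sequence of centers, this is exactly the condition under which the minimal norm interpolants of every $f\in\mathcal H_K$ converge to $f$.

Sun and Zhou [15] proved that the RKHS of an analytic radial kernel consists of analytic functions. They deduced that on a compact interval every infinite set generates it. They showed that this fails for $n\ge2$, and asked for conditions on $\overline x$ under which $\mathcal H_{K,\overline x}=\mathcal H_K$ [15, Sect. 3].

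Analyticity shows that a set which is dense in some ball generates the space; see, for example, [8]. Here we take $X=\mathbb R^n$, where the centers need not accumulate, and determine how closely they must be spaced. The space itself is the one considered in [15], because restriction to a set with nonempty interior is an isometry.

We consider kernels $K(x,y)=\int e^{i\xi\cdot(x-y)}w(\xi)\,d\xi$ whose spectral density $w$ is even and integrable and satisfies, for some $a,C,N>0$,
$$w(\xi)\ge C^{-1}(1+|\xi|)^{-N}e^{-2a|\xi|}\quad(\xi\in\mathbb R^n),\qquad w(\xi)\le C|\xi|^{N}e^{-2a|\xi|}\quad(|\xi|\ge1).\tag{1.1}$$

**Example 1** For $c,\beta>0$, the inverse multiquadric $K(x,y)=(c^2+|x-y|^2)^{-\beta}$ satisfies (1.1) with $a=c/2$. Its spectral density is positive, radially decreasing, and asymptotic to a multiple of $|\xi|^{\beta-(n+1)/2}e^{-c|\xi|}$; see [16, Chaps. 6 and 8].

For $n=1$ the problem is classical. A locally finite set generates $\mathcal H_K$ if and only if
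$$\sum_{\lambda\in\overline x}e^{-\pi|\lambda|/(2a)}=\infty,\tag{1.2}$$
by Blaschke's theorem. For $n\ge2$ no condition on the moduli $|\lambda|$ can be sufficient, since the centers may lie in a hyperplane. We therefore prescribe their spacing.

**Definition 1** A function $h:[0,\infty)\to(0,\infty)$ is *admissible* if both $h$ and
$$\eta(r):=\frac{e^{-\pi r/(2a)}}{h(r)}$$
are nonincreasing. A set $\overline x$ is *$h$-dense* if every $x$ outside some bounded set lies within distance $h(|x|)$ of a point of $\overline x$. For $1\le p\le2$ put
$$I_p(h)=\int_2^\infty\eta(r)^p(\log r)^{p-1}\,dr .$$

**Theorem 1** *Let $n\ge2$, let $K$ satisfy (1.1), and let $h$ be admissible.*

(1) *Every $h$-dense set generates $\mathcal H_K$ if and only if $I_2(h)=\infty$.*

(2) *Let $\overline x$ be a Poisson process on $\mathbb R^n$ with intensity $h(|x|)^{-n}$. The probability that $\overline x$ generates $\mathcal H_K$ is $1$ if $I_{2n/(n+1)}(h)=\infty$, and $0$ otherwise.*

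For comparison, concentric spheres with spacing $h$ generate $\mathcal H_K$ exactly when $I_1(h)=\infty$; see Remark 2. The single condition (1.2) thus splits into three.

**Example 2** For the kernel of Example 1, let $h(r)=r^\theta e^{-\pi r/c}$ for large $r$, where $\theta\ge0$.

- All $h$-dense sets generate $\mathcal H_K$ if and only if $\theta\le1/2$.
- Poisson centers do so almost surely if and only if $\theta\le(n+1)/(2n)$.
- Concentric spheres do so if and only if $\theta\le1$.

Theorem 1 follows from a statement about the tube $T_a=\{x+iy\in\mathbb C^n:|y|<a\}$.

**Definition 2** Let $\mathcal A(T_a)$ consist of the holomorphic functions on $T_a$ with $|f(x+iy)|\le C(a-|y|)^{-N}$ for some $C,N\ge0$. Let $\mathcal S(T_a)$ consist of the holomorphic functions that are real on $\mathbb R^n$ and for which $(1+|x|)^mD^\alpha f$ is bounded on $T_a$ for all $m$ and $\alpha$.

**Theorem 2** *Let $n\ge2$ and let $h$ be admissible.*

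(1) *If $I_2(h)<\infty$, some nonzero $f\in\mathcal S(T_a)$ vanishes on an $h$-dense set. If $I_2(h)=\infty$, no nonzero $f\in\mathcal A(T_a)$ does.*

(2) *Let $\overline x$ be the Poisson process of Theorem 1. If $I_{2n/(n+1)}(h)<\infty$, then almost surely some nonzero $f\in\mathcal S(T_a)$ vanishes on $\overline x$. Otherwise, almost surely no nonzero $f\in\mathcal A(T_a)$ does.*

The tests therefore apply to every space between $\mathcal S(T_a)$ and $\mathcal A(T_a)$, including $H^\infty(T_a)$. They also apply to the Poisson kernel $\mathcal P_a(x)=c_na(a^2+|x|^2)^{-(n+1)/2}$. Bruna and Melnikov [5] showed that for $n=1$ the completeness of its translates is governed by (1.2).

**Corollary 1** *Let $1\le q<\infty$. Theorem 1 remains true when "$\overline x$ generates $\mathcal H_K$" is replaced by "the functions $\mathcal P_a(\cdot-\lambda)$, $\lambda\in\overline x$, span a dense subspace of $L^q(\mathbb R^n)$".*

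The usual Blaschke condition in several variables [6, 14] concerns the area of a complex zero variety, and does not decide which discrete sets such a variety can contain. Sufficient density conditions for real uniqueness sets were given by Korevaar and Hellerstein [10] and Berndtsson [2], for products of half-planes and for functions of exponential type. Conditions on a variable spacing appear in the Fourier uniqueness theorems of Kulikov, Nazarov and Sodin [11] on the line and of Adve [1] in $\mathbb R^n$. Random uniqueness sets for Fock spaces in one variable are treated in [7, 9]. We know of no earlier necessary and sufficient test in the setting of Theorem 2.

The following picture guides the proofs. Take $a=\pi/2$. At distance $r$ from the origin, consider a radial cell of length $1$ and width $\sigma\approx\sqrt{\varepsilon\log(1/\varepsilon)}$. A bounded holomorphic function can behave in such cells like a polynomial of degree $k=\varepsilon e^r$, provided that $\int\varepsilon(r)\,dr<\infty$. An $h$-dense zero set needs oscillation in one direction only, which gives $k/\sigma\approx1/h$. A random zero set uses one degree of freedom for each point, which gives $k^n\approx\sigma^{n-1}h^{-n}$. Solving for $\varepsilon$ produces the two integrands.

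**Remark 1** Our results answer the question of [15] for $h$-dense and Poisson centers. They do not characterize individual generating sets, and they do not cover entire kernels such as the Gaussian.

## 2 Holomorphic Extension of Functions in the RKHS

We write $z=x+iy$ and extend the dot product bilinearly to $\mathbb C^n$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1** *If (1.1) holds, then $\mathcal S(T_a)\subset\mathcal H_K\subset\mathcal A(T_a)$, where functions are identified with their restrictions to $\mathbb R^n$.*

*Proof* The space $\mathcal H_K$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}g(\xi)w(\xi)\,d\xi$ with $g\in L^2(w)$. This integral is holomorphic in $T_a$, and
$$|f(x+iy)|^2\le\|g\|_{L^2(w)}^2\int e^{2|y||\xi|}w(\xi)\,d\xi\le C(a-|y|)^{-N-n}.$$
If $f\in\mathcal S(T_a)$, a shift of the contour and integration by parts give
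$$|\widehat f(\xi)|\le C_m(1+|\xi|)^{-m}e^{-a|\xi|}\quad\text{for every }m.\tag{2.1}$$
Hence $\widehat f/w\in L^2(w)$ and $f\in\mathcal H_K$. □

*Proof of Theorem 1 and Corollary 1 from Theorem 2* Theorem 1 is immediate from Lemma 1.

For the corollary, let $q'$ be the conjugate exponent. The translates are incomplete exactly when $\mathcal P_a*g$ vanishes on $\overline x$ for some nonzero $g\in L^{q'}$. Since $\operatorname{Re}(a^2+z\cdot z)=a^2-|y|^2+|x|^2$, Hölder's inequality gives $\mathcal P_a*g\in\mathcal A(T_a)$. This function is nonzero by Wiener's theorem, because $\widehat{\mathcal P}_a=e^{-a|\xi|}$ has no zeros.

Conversely, let $f\in\mathcal S(T_a)$ and define $\widehat g=e^{a|\xi|}\widehat f$. All derivatives of $\widehat f$ satisfy (2.1), so $\widehat g$ agrees with a Schwartz function outside any neighborhood of $0$. Near $0$ it agrees with the Fourier transform of an integrable function, by Wiener's lemma. Thus $g\in L^1\cap L^\infty$ and $f=\mathcal P_a*g$. Now apply Theorem 2. □

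It remains to prove Theorem 2. After a dilation we may assume that $a=\pi/2$, so that $\eta=e^{-r}/h$. Write $T=T_{\pi/2}$. For $z\in T$, let $\zeta=s+it$ be a square root of $z\cdot z$ with $s\ge0$, and put
$$Z=\cosh\zeta,\qquad\psi_j=\frac{Z}{1+e^{-j}Z}\quad(j\in\mathbb N).$$
The function $Z$ is entire in $z$. Denote by $y_\perp$ the component of $y$ orthogonal to $x$.

**Lemma 2** *The following statements hold on $T$.*

(1) *We have $|t|\le|y|$, $|x|-2\le s\le|x|$ and $\operatorname{Re}Z=\cosh s\cos t>0$. If $|x|\ge2$, then $e^{|x|}|y_\perp|^2\le C\operatorname{Re}Z$.*

(2) *We have $|\psi_j|\le\min\{|Z|,e^j\}$ and*
$$0\le\operatorname{Re}\psi_j\le\operatorname{Re}Z+\min\{e^{2s-j},e^j\}.$$

(3) *For each $A$ there is $C_A$ such that $\operatorname{Re}\psi_j\ge e^j/C_A$ whenever $\big||x|-j\big|\le A$ and $j\ge C_A$.*

*Proof* We have $s^2-t^2=|x|^2-|y|^2$, $st=x\cdot y$ and $s^2+t^2\le|x|^2+|y|^2$. Therefore
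$$d:=|x|^2-s^2=|y|^2-t^2\ge0,\qquad|x|^2|y_\perp|^2=|x|^2|y|^2-s^2t^2=d(|x|^2+t^2).$$
Since $d\le\pi^2/4-t^2\le5\cos t$, part (1) follows. Parts (2) and (3) follow from $\sinh s\le|Z|\le\cosh s$ and
$$\operatorname{Re}\psi_j=\frac{\operatorname{Re}Z+e^{-j}|Z|^2}{|1+e^{-j}Z|^2},\qquad|1+e^{-j}Z|^2\ge1+e^{-2j}|Z|^2.\qquad\square$$

If $f\in\mathcal A(T)$ and $\omega$ is a real unit vector, the inequality $\pi/2-|t|\ge\cos t$ shows that
$$W^{-N}f(\omega\log W)\ \text{ is bounded on }\{\operatorname{Re}W\ge1\}.\tag{2.2}$$

**Remark 2** Let $0\le r_j\to\infty$. If $\sum e^{-r_j}=\infty$, then by (2.2) and Blaschke's theorem no nonzero $f\in\mathcal A(T)$ vanishes on all the spheres $|x|=r_j$. If the sum converges, the function
$$e^{-z\cdot z}\prod_j\frac{\cosh r_j-Z}{\cosh r_j+Z}$$
vanishes on them. It lies in $\mathcal S(T)$ because the product is bounded for $\operatorname{Re}Z>-1/2$. This gives (1.2) and the test $I_1$.

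We now fix the scales for the rest of the article. Let $p=2$ for $h$-dense sets and $p=2n/(n+1)$ for Poisson processes. Call an admissible $h$ *normalized* if
$$(2+r)^{-2}\le\eta(r)^p\le1/r\quad\text{for large }r.$$
For such $h$ and large $r$ define
$$L=\log(1/\eta),\qquad\sigma=(\eta L)^{p/2},\qquad\varepsilon=\sigma^2/L,\qquad k=\varepsilon e^r.\tag{2.3}$$
These quantities, and $h$, change by bounded factors when $r$ changes by at most $1$. For large $r$ the function $\varepsilon$ is nonincreasing, and
$$L\asymp\log r,\qquad\max\{\eta,1/r\}\le\sigma\le(\eta L)^{1/2},\qquad(2+r)^{-2}e^r\le k\le e^r.\tag{2.4}$$
In particular, $\sum_j\varepsilon(j)<\infty$ if and only if $I_p(h)<\infty$. The two values of $p$ are chosen so that
$$\frac k\sigma=\frac1h\quad\text{if }p=2,\qquad\quad\frac{k^n}{\sigma^{n-1}}=\frac1{h^n}\quad\text{if }p=\frac{2n}{n+1}.\tag{2.5}$$

Whenever a point $\lambda\in\mathbb R^n$ is under consideration, the quantities (2.3) are evaluated at $r=|\lambda|$. We then put $\nu=\lambda/r$ and use the coordinates
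$$z-\lambda=z_1\nu+z',\qquad z'\cdot\nu=0,\qquad z_1=x_1+iy_1,\quad z'=x'+iy'.$$

## 3 Sets That Do Not Generate the RKHS

Our functions are sums of peaks. For $\lambda$ far from the origin, put $\gamma=1-1/L$ and
$$Q_\lambda(z)=(z-\lambda)\cdot(z-\lambda)+\cosh(\gamma z_1)-1.$$
For real $x$ we have $Q_\lambda(x)\ge|x-\lambda|^2$, and $Q_\lambda(x)\le2$ if $|x-\lambda|\le1$.

**Lemma 3** *Let $h$ be normalized with $I_p(h)<\infty$, and let $A\ge1$. Let $\Gamma\subset\mathbb R^n$ lie outside a sufficiently large ball, depending on $A$ and $h$, and suppose that*
$$\sum_{\lambda\in\Gamma}e^{-k(|\lambda|)/2}\le\frac12.\tag{3.1}$$
*For $\lambda\in\Gamma$ let $P_\lambda$ be entire and real on $\mathbb R^n$, with*
$$|P_\lambda(z)|\le\exp\{Ak(1+|y_1|+|y'|/\sigma)\},\qquad z\in\mathbb C^n.\tag{3.2}$$
*Then the series $F=1+\sum_{\lambda\in\Gamma}P_\lambda e^{-kQ_\lambda}$ converges locally uniformly on $T$, and some nonzero $f\in\mathcal S(T)$ has the same zeros as $F$.*

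*Proof* Put
$$\Phi_\lambda=Ak(1+|y_1|+|y'|/\sigma)-k\operatorname{Re}Q_\lambda,$$
so that the term with index $\lambda$ is bounded by $e^{\Phi_\lambda}$. On $T$ we have $\cos(\gamma y_1)\ge\sin(\pi/(2L))\ge1/L$. Hence
$$\frac{\Phi_\lambda}k\le C+\frac{A|y'|}\sigma-|x-\lambda|^2-\frac{\cosh(\gamma x_1)}L.\tag{3.3}$$
We claim that
$$\Phi_\lambda\le k\left(C_1-\tfrac12|x-\lambda|^2\right)+C_1\operatorname{Re}Z\quad\text{on }T.\tag{3.4}$$

If $|x_1|\ge3L$, then $\cosh(\gamma x_1)\ge e^{3L-3}/2$, whereas $1/\sigma\le e^L$. The last term of (3.3) then absorbs $A|y'|/\sigma$, and (3.4) holds.

Suppose that $|x_1|<3L$. Then $|x|\ge r-|x_1|\ge r/2$, so
$$|y'|\le|y_\perp|+|y|\,|x'|/|x|\le|y_\perp|+\pi|x-\lambda|/r.$$
Since $\sigma r\ge1$, the inequality between the arithmetic and geometric means gives
$$\frac{A|y'|}\sigma\le C+\frac{|x-\lambda|^2}2+\frac{\cosh(\gamma x_1)}L+\frac{A^2L|y_\perp|^2}{4\sigma^2\cosh(\gamma x_1)}.$$
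Here $kL/\sigma^2=e^r$ and $\cosh(\gamma x_1)\ge e^{|x_1|-3}/2$. So $k$ times the last term is at most
$$Ce^{r-|x_1|}|y_\perp|^2\le Ce^{|x|}|y_\perp|^2\le C\operatorname{Re}Z$$
by Lemma 2(1). This proves (3.4).

Let $\Psi=\sum_{j\ge j_0}\varepsilon(j)\psi_j$, where $j_0$ is fixed and large. The series converges locally uniformly on $T$ because $I_p(h)<\infty$, and each term has nonnegative real part. If $|x-\lambda|^2\ge2C_1+2$, the first term on the right of (3.4) is at most $-k$. Otherwise Lemma 2(3), with $j=\lfloor r\rfloor$, gives $k\le C\operatorname{Re}\Psi$. In both cases
$$\Phi_\lambda\le-k+C_2\operatorname{Re}(Z+\Psi).\tag{3.5}$$
Thus the series for $F$ converges locally uniformly. Define
$$f=F\exp\{-z\cdot z-C_2(Z+\Psi)\}.$$

On $T$, the derivatives of order $\alpha$ of $Z$ and $\Psi$ are $O(e^{C_\alpha|x|})$, and those of $kQ_\lambda$ are $O(e^{C_\alpha(r+|x|)})$. Cauchy's estimate on polydiscs of radius $\sigma/k$ shows that $D^\alpha P_\lambda$ satisfies (3.2) with an extra factor $O(e^{C_\alpha r})$. By (3.5), the term with index $\lambda$ therefore contributes at most
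$$C_\alpha\exp\{-k+C_\alpha(r+|x|)-|x|^2\}$$
to $|D^\alpha f|$. The constant term of $F$ contributes at most $C_\alpha e^{C_\alpha|x|-|x|^2}$. Summing by means of (2.4) and (3.1), we obtain $f\in\mathcal S(T)$.

Finally, $|F(0)-1|\le\sum_\lambda e^{k(A-|\lambda|^2)}\le1/2$, so $f\ne0$. □

For Poisson centers, the factors $P_\lambda$ come from the next lemma. Its proof uses two standard results.

*McDiarmid's inequality* [13]. Suppose that a function of $N$ independent variables changes by at most $1$ when one variable is changed. Then it falls below its mean by $u$ or more with probability at most $e^{-2u^2/N}$.

*Cartan's estimate* [12, Lecture 11]. Let $g$ be holomorphic for $|u|\le6\rho$, with $|g(0)|\ge1$ and $|g|\le e^H$, where $H\ge1$. Then for $H'>0$ the set $\{u\in[-\rho,\rho]:|g(u)|<e^{-H'}\}$ has length at most $C\rho e^{-H'/(CH)}$.

**Lemma 4** *Let $R$ be a large integer, and let $\Pi$ be a Poisson process of intensity at most $1$ in $[-R,R]^n$. With probability at least $1-C\exp(-R^{1/12}/C)$, there is a real trigonometric polynomial $P$ such that*
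$$P(0)=1,\qquad P|_\Pi=0,\qquad|P(x+iy)|\le\exp(R^{3/4}+C|y|).$$
*Here $C$ depends only on $n$.*

*Proof* By adding points, we may assume that the intensity equals $1$. Regard the cube as a torus with normalized Haar measure $\mu$. The real trigonometric polynomials with frequencies $\pi j/R$, where $j\in\mathbb Z^n$ and $|j|_\infty\le2R$, form a space of dimension $d=(4R+1)^n$. Its elements satisfy
$$|P(x+iy)|\le\sqrt d\,\|P\|_{L^2(\mu)}\,e^{C|y|}.\tag{3.6}$$
Except with probability $e^{-R/C}$, the number $N$ of points is at most $d/2$. Condition on such a value of $N$. The points are then independent and uniform.

Let $V$ be the subspace vanishing on $\Pi$, and let $\{\phi_i\}$ be an orthonormal basis of $V$. Divide the torus into $\lceil R^{1/3}\rceil^n$ equal cubes $\Delta$, and put
$$\Theta_\Delta=\int_\Delta\sum_i\phi_i^2\,d\mu .$$
Since $\dim V\ge d/2$, translation invariance gives $\mathbb E\Theta_\Delta\ge\mu(\Delta)d/2$.

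Removing one point enlarges $V$ by at most one dimension, and so increases $\Theta_\Delta$ by a number in $[0,1]$. Hence moving one point changes $\Theta_\Delta$ by at most $1$. By McDiarmid's inequality,
$$\mathbb P\{\Theta_\Delta\le\mu(\Delta)d/4\}\le e^{-\mu(\Delta)^2d/4}\le e^{-R^{n/3}/C}.$$

Outside the union of these events, each $\Delta$ contains a point $v_\Delta$ with $\sum_i\phi_i(v_\Delta)^2\ge d/4$. So there is a unit vector $P_\Delta\in V$ with $P_\Delta(v_\Delta)\ge\sqrt d/2$. Apply Cartan's estimate to $2P_\Delta(v_\Delta+u\omega)/\sqrt d$ for each real unit vector $\omega$, with $\rho=\operatorname{diam}\Delta$. By (3.6) we can take $H=CR^{2/3}$. Integration in polar coordinates then shows that
$$|P_\Delta|\ge\sqrt d\,e^{-R^{3/4}}$$
on $\Delta$, apart from a subset of relative measure at most $C\exp(-R^{1/12}/C)$.

Call $v$ *bad* if no $P\in V$ has $P(v)=1$ and $\sqrt d\,\|P\|_{L^2(\mu)}\le e^{R^{3/4}}$. We have shown that the expected measure of the bad set is at most $C\exp(-R^{1/12}/C)$. By translation invariance, this expectation equals the probability that $0$ is bad. Now use (3.6). □

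*Proof of Theorem 2 when $I_p(h)<\infty$* Replace $\eta$ by $\max\{\eta,(2+r)^{-2/p}\}$. This preserves admissibility and the convergence of $I_p$. It decreases $h$, so it only strengthens the assertion. Since $\eta^p$ is nonincreasing and integrable, $r\eta(r)^p\to0$. Hence $h$ is now normalized.

(1) Fix $v\in\mathbb R^n$. Let $\Gamma$ be the part of $v+3\mathbb Z^n$ outside a ball so large that Lemma 3 applies. For $\lambda\in\Gamma$ choose $\xi_\lambda\perp\lambda$ with $|\xi_\lambda|=2\pi/h(r+1)$, and put
$$P_\lambda(z)=e^{3k}\cos(\xi_\lambda\cdot(z-\lambda)).$$
By (2.5) we have $|\xi_\lambda|\le Ck/\sigma$, so (3.2) holds with an absolute constant $A$.

On the real ball $|x-\lambda|\le1$ we have $e^{3k-kQ_\lambda}\ge e^k\ge2$. All other points of $\Gamma$ are at distance at least $2$ from this ball, so their terms sum to at most $1/2$ in modulus. Consequently $F$ has the sign of the cosine at every point of the ball where the cosine equals $\pm1$.

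Let $|x-\lambda|\le1/2$. The segment of length $h(r+1)$ from $x$ in the direction $\xi_\lambda$ stays in the ball and covers a full period of the cosine. It therefore contains a zero of $F$, at distance at most $h(r+1)\le h(|x|)$ from $x$.

Choose finitely many $v$ such that the balls of radius $1/2$ about the points of the sets $v+3\mathbb Z^n$ cover $\mathbb R^n$. The product of the corresponding functions $f$ from Lemma 3 is a nonzero element of $\mathcal S(T)$ with an $h$-dense zero set.

(2) Fix $\lambda$ with $r=|\lambda|$ large. On the ball $|x-\lambda|\le2$ the intensity is at most $e^{2n}h(r)^{-n}$. By (2.5), the map
$$x\mapsto e^2k(x_1\nu+x'/\sigma)$$
takes the part of $\overline x$ in this ball to a Poisson process of intensity at most $1$ in $[-R,R]^n$, where $R=\lceil2e^2k/\sigma\rceil$. By (2.4), $R^{3/4}\le k\le R$.

Except with probability $C\exp(-k^{1/12}/C)$, Lemma 4 now gives an entire function $\widetilde P_\lambda$, real on $\mathbb R^n$, which equals $1$ at $\lambda$, vanishes at all other points of $\overline x$ within distance $2$ of $\lambda$, and satisfies
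$$|\widetilde P_\lambda(z)|\le\exp\{k+Ck(|y_1|+|y'|/\sigma)\}.$$
The failure probability is integrable against $h(|\lambda|)^{-n}d\lambda$. By the Mecke formula for Poisson processes, almost surely $\widetilde P_\lambda$ exists for all but finitely many $\lambda\in\overline x$. The sum of $e^{-k/2}$ over the distant points of $\overline x$ also has finite expectation. So after discarding finitely many points we obtain a set $\Gamma$ to which Lemma 3 applies.

Put $g_\lambda=\widetilde P_\lambda e^{-kQ_\lambda}$. Then $g_\lambda(\lambda)=1$, and $|g_\lambda(\lambda')|\le e^{-3k(|\lambda|)}$ for every other $\lambda'\in\Gamma$. By (3.1), the matrix $(g_\lambda(\lambda'))$ differs from the identity by an operator of norm at most $1/2$ on $\ell^\infty(\Gamma)$. Hence there are real numbers $c_\lambda$ with $|c_\lambda|\le2$ such that $1+\sum c_\lambda g_\lambda$ vanishes on $\Gamma$.

Apply Lemma 3 with $P_\lambda=c_\lambda\widetilde P_\lambda$, and multiply the resulting $f$ by a nonzero real polynomial that vanishes at the discarded points. □

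## 4 Sets That Generate the RKHS

The next lemma shows that the cells of Sect. 3 have the right proportions. Its proof uses curved analytic discs, which are the source of the logarithm in $I_p$.

**Lemma 5** *Let $h$ be normalized, let $0<\delta<1$, and let $r=|\lambda|$ be sufficiently large in terms of $h$ and $\delta$. Put*
$$\kappa=\delta^2k,\qquad T'=\{x+iy:|y|\le\pi/2-\delta^2\varepsilon\}.$$
*Suppose that $U$ is plurisubharmonic on $T$, that $U\le0$ on $\mathbb R^n$, and that*
$$U(z)\le e^s\cos t+\kappa(1+e^{s-r})\quad\text{on }T',\tag{4.1}$$
*where $s+it=\sqrt{z\cdot z}$ and $s\ge0$. Then $U(z)\le C_3\kappa$ whenever $|z_1|\le1/10$ and $|z'|\le\delta\sigma$. The constant $C_3$ is absolute.*

*Proof* Our first step treats complex lines through the origin. Let $\omega$ be a real unit vector and let $\zeta=s+it$ with $s\in\mathbb R$. On the lines $t=0$ and $|t|=\pi/2-\delta^2\varepsilon$ we have
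$$U(\zeta\omega)\le\kappa+2\kappa e^{|s|-r}\le\kappa+6\kappa e^{-r}\cosh s\,\cos(|t|-\pi/4).$$
The right side is harmonic in each of the two strips between these lines. The strips have width less than $\pi/2$, and $U(\zeta\omega)$ is bounded above by a multiple of $e^{|s|}$. The Phragmén–Lindelöf principle therefore gives
$$U(\zeta\omega)\le20\kappa\qquad\text{for }|s|\le r+1,\ |t|\le\pi/2-\delta^2\varepsilon.\tag{4.2}$$

Our second step constructs a harmonic function. For $\operatorname{Re}W\ge0$ let
$$Y_0(W)=\frac4L\operatorname{Re}\frac{\log(1+\eta^{-1/4}W)}W=\frac4L\int_{\eta^{1/4}}^\infty\operatorname{Re}\frac1{u+W}\,\frac{du}u .$$
The integral shows that $0\le Y_0\le4\eta^{-1/4}/L$. If $|W|\le1$ and $\arg W=t$, the first expression gives
$$|W|Y_0(W)\le\frac4L\Big(\cos t\,\log(1+\eta^{-1/4})+\frac\pi2\Big)\le C\Big(\cos t+\frac1L\Big).$$

Define
$$Y(\zeta)=Y_0(W)-Y_0(1/\overline W),\qquad W=e^{\zeta-r-1}.$$
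This function extends harmonically to a neighborhood of the rectangle $\mathcal R=\{r/2\le s\le r+1,\ |t|\le\pi/2\}$, and it vanishes for $s=r+1$. The values
$$Y_0(iu)=\frac{4\arctan(\eta^{-1/4}|u|)}{L|u|}$$
decrease with $|u|$. So the maximum principle in the half-disc $\{|W|<1,\ \operatorname{Re}W>0\}$ gives $0\le Y\le Y_0(W)$. Together with (2.4), this yields
$$0\le\sigma Y\le4\eta^{1/4},\qquad e^{s-r}Y\le C(\cos t+1/L)\qquad\text{on }\mathcal R.\tag{4.3}$$
If $|\zeta-r|\le1/5$, then $Y=(|W|^{-1}-|W|)\cos t+O(1/L)$, and so
$$1\le Y(\zeta)\le4.\tag{4.4}$$

Our last step passes an analytic disc through a given point $z^0$ with $|z^0_1|\le1/10$ and $|(z^0)'|\le\delta\sigma$. Let $\zeta_0=\sqrt{z^0\cdot z^0}$. Then $|\zeta_0-r|\le1/5$ and $z^0/\zeta_0=\nu+O(\delta\sigma/r)$. The vector $z^0/\zeta_0$ has bilinear square $1$, so there are real orthonormal vectors $\omega_1,\omega_2$ with
$$z^0=\zeta_0(\omega_1\cosh\tau+i\omega_2\sinh\tau),\qquad0\le\tau\le C\delta\sigma/r.$$
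Let $\vartheta$ be the holomorphic function near $\mathcal R$ with $\operatorname{Im}\vartheta=\tau Y/Y(\zeta_0)$ and $\vartheta(\zeta_0)=i\tau$. Put
$$z(\zeta)=\zeta\,(\omega_1\cos\vartheta(\zeta)+\omega_2\sin\vartheta(\zeta)).$$
Then $z(\zeta_0)=z^0$ and $z(\zeta)\cdot z(\zeta)=\zeta^2$. Moreover, by (4.3) and (4.4),
$$|\operatorname{Im}z(\zeta)|^2=t^2+|\zeta|^2\sinh^2(\operatorname{Im}\vartheta)\le t^2+C_4(\delta\sigma Y)^2\quad\text{on }\mathcal R.$$

Let $G$ be the set of interior points of $\mathcal R$ at which
$$|t|+\delta^2\varepsilon+C_4(\delta\sigma Y)^2<\pi/2.$$
For large $r$, the last two terms on the left sum to at most $1/L$, by (4.3). In particular $\zeta_0\in G$. Also $z(\overline G)\subset T'$, because $(b-u)^2+u\le b^2$ when $0\le u\le1\le b$. We estimate the subharmonic function $U(z(\zeta))$ on the three parts of $\partial G$.

- If $s=r+1$, then $\vartheta$ is real, and (4.2) gives $U\le20\kappa$.
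- If $s=r/2$, then (4.1) gives $U\le e^{r/2}+2\kappa\le3\kappa$.
- At the remaining boundary points, $\cos t\le\delta^2\varepsilon+C_4(\delta\sigma Y)^2\le1/L$. Hence $e^sY\le Ce^r/L$ by (4.3), and
$$e^s\cos t\le C\kappa+C\delta^2\sigma^2e^rY/L=C\kappa(1+Y).$$
So (4.1) gives $U\le C\kappa(1+Y)$.

Thus $U(z(\zeta))\le C\kappa(1+Y(\zeta))$ on all of $\partial G$. Since $Y$ is harmonic, the same inequality holds at $\zeta_0$, and (4.4) completes the proof. □

We also need to know that a holomorphic function with many well spread real zeros is small. Let $B$ be the closed unit ball of $\mathbb R^n$, and let $C_0$ be a sufficiently large constant depending only on $n$. For $m\in\mathbb N$, call $E\subset B$ *$m$-norming* if
$$\max_B|P|\le C_0^m\sup_E|P|$$
for all real polynomials $P$ of degree at most $m$. The following lemma collects standard consequences of the Remez inequality.

**Lemma 6** (1) *If $E$ meets every closed ball of radius $1/(C_0m)$ contained in $B$, then $E$ is $m$-norming.*

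(2) *A Poisson process in $B$ of intensity at least $C_0m^n$ is $m$-norming with probability at least $1-C_0e^{-m}$.*

(3) *Let $g$ be holomorphic with $|g|\le1$ on $\{v\in\mathbb C^n:|v|<3C_0\}$. If $g$ vanishes on an $m$-norming set, then $|g|\le3e^{-m}$ on $B$.*

*Proof* The Remez inequality of Brudnyi and Ganzburg [4] states that
$$\max_B|P|\le(4n|B|/|E'|)^m\sup_{E'}|P|$$
for every $E'\subset B$ of positive measure. In (1) and (2) we may assume that $\max_B|P|=1$.

(1) Put $P^*=(1-|v|^2)^mP$. Taking $E'=\frac12B$ gives $\max_B|P^*|\ge b^m$, where $b=3/(16n2^n)$. At a point where this maximum is attained we therefore have $1-|v|^2\ge b$. Bernstein's inequality on segments gives $|\nabla P^*|\le Cm\max_B|P^*|$ within distance $b/4$ of that point. Hence $|P|\ge|P^*|\ge b^m/2$ on a ball in $B$ of radius $1/(Cm)$.

(2) By the Remez inequality, the set $\{v\in B:P(v)^2>(9n)^{-2m}\}$ has measure at least $|B|/2$. Positivity sets of polynomials of degree at most $2m$ form a class of VC dimension at most $d=(2m+1)^n$. By the $\varepsilon$-net theorem [3], $N\ge\max\{d,16\}$ independent uniform points meet every set of this class of measure at least $|B|/2$, except with probability at most $2(2eN/d)^d2^{-N/4}$. If $C_0$ is large, the Poisson process contains at least $C_0|B|m^n/2$ such points except with probability $e^{-m}$, and (2) follows.

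(3) The Taylor polynomial $P$ of $g$ of degree $m$ satisfies $|g-P|\le(3C_0)^{-m}$ on $B$. Applying the norming inequality to its real and imaginary parts gives $|P|\le2\cdot3^{-m}$ on $B$. □

*Proof of Theorem 2 when $I_p(h)=\infty$* We proceed in four steps.

*Step 1: normalization.* Replace $\eta$ by $\min\{\eta,(2+r)^{-1/p}\}$. An $h$-dense set remains $h$-dense, and a Poisson process is thinned. The integral $I_p$ remains infinite. Indeed, either $\eta$ is eventually unchanged, or $\eta(r)^p\ge1/(2+r)$ for arbitrarily large $r$, and then each such interval $[r/2,r]$ contributes at least $1/4$.

Next consider $\eta_0=(2+r)^{-2/p}$, for which $I_p$ is finite. By Sect. 3, some nonzero $f_0\in\mathcal S(T)$ vanishes on a set $\overline x_0$ of the spacing corresponding to $\eta_0$. In the random case we take for $\overline x_0$ an independent Poisson process. If a nonzero $f\in\mathcal A(T)$ vanishes on $\overline x$, then the nonzero function $ff_0\in\mathcal A(T)$ vanishes on $\overline x\cup\overline x_0$. We may therefore replace $\eta$ by $\max\{\eta,\eta_0\}$, and assume that $h$ is normalized.

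*Step 2: the cells.* Fix a set $\Gamma_0$ with polynomially growing counting function which has a point within $(1+|x|)^{-2}$ of every $x\in\mathbb R^n$. For $\delta\in\{1/2,1/3,\dots\}$ and distant $\lambda\in\Gamma_0$, define
$$\chi_\lambda(v)=\lambda+\frac{v_1\nu+\delta\sigma v'}{30C_0},\qquad v=v_1\nu+v',\quad v'\cdot\nu=0.$$
Since $\sigma\ge1/r$, the cells $\chi_\lambda(B)$ cover the complement of a bounded set.

We claim that for a constant $C_5=C_5(n)$ and for every $\delta$, the set $B\cap\chi_\lambda^{-1}(\overline x)$ is $m$-norming with
$$m=\lfloor\delta k/C_5\rfloor\tag{4.5}$$
for all but finitely many $\lambda\in\Gamma_0$.

If $\overline x$ is $h$-dense, this set meets every ball in $B$ of radius $Ch(r)/(\delta\sigma)=C/(\delta k)$, by (2.5). So Lemma 6(1) applies.

In the Poisson case, (2.5) shows that its intensity is at least
$$(\delta\sigma)^{n-1}h(r)^{-n}/C\ge(\delta k)^n/C.$$
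By Lemma 6(2), (2.4) and the Borel–Cantelli lemma, the claim then holds almost surely, for all our $\delta$ at once. The rest of the proof is deterministic.

*Step 3: decay on $\mathbb R^n$.* Suppose that a nonzero $f\in\mathcal A(T)$ vanishes on $\overline x$. We may assume that $|f(z)|\le(\pi/2-|y|)^{-N}$. Fix $M\ge3$, and choose $\delta$ so that $C_3M\delta\le1/(2C_5)$.

The series $\sum\varepsilon(2j)$ diverges. So for every large $J$ there is a finitely supported sequence $(b_j)_{j\ge J}$ with
$$0\le b_j\le\delta^2\varepsilon(2j),\qquad\sum_jb_j=M.$$
Put
$$\Psi_J=\sum_jb_j\psi_j,\qquad F_J=fe^{\Psi_J},\qquad S_J=\max\Big\{1,\ \sup_{\mathbb R^n}|F_J|\Big\}.$$
Each $\psi_j$ is bounded, so $S_J<\infty$.

Let $\lambda\in\Gamma_0$ with $r=|\lambda|$ large. For $j\ge r/2$ we have $b_j\le\delta^2\varepsilon(r)$, and $\sum_j\min\{e^{2s-j},e^j\}\le3e^s$. Also $\sum_{j<r/2}b_je^j\le Me^{r/2}$. With $\kappa=\delta^2k$, Lemma 2(2) therefore gives
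$$\operatorname{Re}\Psi_J\le Me^s\cos t+3\kappa e^{s-r}+Me^{r/2}.$$
On $T'$ we have $\log|f|\le N\log(1/(\delta^2\varepsilon))$. Both this quantity and $Me^{r/2}$ are at most $\kappa$ once $r$ exceeds a bound independent of $J$.

Hence $U=M^{-1}\log(|F_J|/S_J)$ satisfies the hypotheses of Lemma 5. It follows that
$$|F_J(\chi_\lambda(v))|\le S_Je^{C_3M\delta^2k}\qquad\text{for }v\in\mathbb C^n,\ |v|<3C_0.$$
Since $F_J$ vanishes on $\overline x$, Lemma 6(3) and (4.5) give
$$|F_J|\le3S_J\exp(C_3M\delta^2k-m)\le S_J/2\quad\text{on }\chi_\lambda(B)$$
for large $r$.

So there is a radius $r_*$, independent of $J$, such that $|F_J(x)|\le S_J/2$ for $|x|\ge r_*$. Consequently
$$S_J=\max\Big\{1,\ \sup_{|x|\le r_*}|F_J|\Big\}\le e^{M\cosh r_*}=:C_M .$$
As $J\to\infty$ we have $\Psi_J(x)\to M\cosh|x|$ for each real $x$. We conclude that for every $M\ge3$,
$$|f(x)|\le C_Me^{-M\cosh|x|},\qquad x\in\mathbb R^n.\tag{4.6}$$

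*Step 4: conclusion.* Fix a real unit vector $\omega$ and let $g(W)=W^{-N}f(\omega\log W)$. By (2.2), $g$ is bounded on $\{\operatorname{Re}W\ge1\}$. By (4.6), $e^{A(W-1)}g(W)$ is bounded on $[1,\infty)$ for every $A>0$.

The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, gives $|e^{A(W-1)}g(W)|\le\sup|g|$. Letting $A\to\infty$ shows that $g=0$. As $\omega$ is arbitrary, $f$ vanishes on $\{x\in\mathbb R^n:|x|>0\}$ and hence on $T$. This contradiction proves Theorem 2. □
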